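# The Price of Not Knowing Lipschitz Constants in Fixed-Point and Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods for equilibrium and fixed-point problems work without knowing the constants of the problem. We ask how many evaluations this costs. Let a $\kappa$-strict pseudocontraction have a fixed point at distance $R$ from the starting point. When $\kappa$ is given, the worst-case cost of reaching residual $\varepsilon$ is known to be $A=2R/((1-\kappa)\varepsilon)$ evaluations, up to rounding. We construct a strongly convergent method that is given none of $\kappa,R,\varepsilon$ and needs at most $A+\ell(j)+10$ evaluations. Here $j=\lceil\log_2\frac1{1-\kappa}\rceil$, and $\ell$ is any nondecreasing function satisfying Kraft's inequality $\sum_j2^{-\ell(j)}\le1$. Conversely, in infinite dimensions and for each integer $A\ge8$, every nondecreasing overhead attained by a deterministic method that is given neither $\kappa$ nor $R$ satisfies Kraft's inequality after adding $10$. The price is therefore additive, independent of the accuracy, and about $\log_2\log_2\frac1{1-\kappa}$. Kraft's inequality also characterizes the additive price for pseudomonotone Lipschitz-type equilibrium problems and monotone Lipschitz variational inequalities. For these two classes the main term is not determined exactly.

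**Keywords:** equilibrium problem; strict pseudocontraction; unknown Lipschitz constant; oracle complexity; Halpern iteration; Kraft's inequality

**MSC:** 47H09; 47J25; 65K15; 90C60

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f:\mathcal C\times\mathcal C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] reads

$$\text{Find }u^*\in\mathcal C\text{ such that }f(u^*,y)\ge0,\quad\forall y\in\mathcal C.\tag{EP}$$

The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality. If also $F=I-\mathcal S$ with $\mathcal S:\mathcal C\to\mathcal C$, it gives the fixed-point problem for $\mathcal S$.

Tran et al. [2] extended the extragradient method of Korpelevich [3] to (EP). One step from $t\in\mathcal C$ with step size $\chi$ computes

$$\begin{cases}y=\arg\min_{v\in\mathcal C}\{\chi f(t,v)+\frac12\|t-v\|^2\},\\ z=\arg\min_{v\in\mathcal C}\{\chi f(y,v)+\frac12\|t-v\|^2\}.\end{cases}\tag{1}$$

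Their step size is chosen from the Lipschitz-type constants of $f$. Hieu et al. [4] replaced it by a nonincreasing sequence computed from the iterates. Khanpanuk et al. [5] combined this rule with inertia and a Mann-type step to obtain strong convergence, and applied the result to strict pseudocontractions and variational inequalities. Recent parameter-free methods for monotone problems include [6–8]. These works show that the constants can be dispensed with. We study what is lost by doing so.

The question is sharpest for $\kappa$-strict pseudocontractions, because the complexity with known $\kappa$ is known exactly. Let $R$ be the distance from the starting point to the fixed-point set, and put

$$A=\frac{2R}{(1-\kappa)\varepsilon},\qquad j=\Big\lceil\log_2\frac1{1-\kappa}\Big\rceil.\tag{2}$$

Halpern's iteration [9], applied to a relaxation that depends on $\kappa$, reaches $\|x-\mathcal Sx\|\le\varepsilon$ within $\lceil A\rceil$ evaluations (Lieder [10], Kim [11]). Park and Ryu [12] proved that no deterministic method does better in high dimension. For unknown $\kappa$, the closest result is the parameter-free Halpern method of Diakonikolas [13], whose bound becomes $2A+j+O(1)$. He et al. [14] adapt the anchoring weights, but assume that the mapping is nonexpansive. We know of no earlier lower bound on the extra cost.

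We show that the extra cost is governed by Kraft's inequality

$$\sum_i2^{-\ell(i)}\le1.\tag{K}$$

1. For every nondecreasing $\ell$ satisfying (K), a method that is given none of $\kappa,R,\varepsilon$ needs at most $A+\ell(j)+10$ evaluations. It converges strongly to the fixed point nearest the start (Theorem 1). Thus no constant factor is lost, and the overhead does not grow as $\varepsilon\to0$.
2. Suppose that $\mathcal H$ is infinite-dimensional, and that a deterministic method, given neither $\kappa$ nor $R$, attains $A+\ell(j)$ with $\ell$ nondecreasing, even for a single $\varepsilon$ and a single integer $A\ge8$. Then $\ell+10$ satisfies (K) (Theorem 2).
3. For pseudomonotone equilibrium problems with Lipschitz-type constant $L$, and for monotone $L$-Lipschitz variational inequalities, a bound of the form $\Gamma(LR/\varepsilon)+\ell(\lceil\log_2L\rceil)$ is attainable for some nondecreasing $\Gamma$ exactly when $\sum_k2^{-\ell(k)}<\infty$ (Theorems 3 and 4). Here necessity also holds for randomized methods.

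Several ingredients are known. The potential in Section 3 comes from the analyses in [10,11,13,14]. The search in Lemma 2 uses the codes of Gilbert and Moore [15], and the link between unbounded search and prefix codes is due to Bentley and Yao [16]. Carmon and Hinder bisect the logarithm of the step size in [17], and study the price of adaptivity in stochastic convex minimization in [18]. Our lower bound uses a resisting oracle [19] and a chain in the spirit of [12]. The new ingredients are a midpoint step, which makes every later correction of the estimated constant pay for itself, and an operator on which the cost of the search and the cost of the chain add up.

## 2. Preliminaries

A mapping $\mathcal S:\mathcal C\to\mathcal C$ is a *$\kappa$-strict pseudocontraction* [20], with $0\le\kappa<1$, if $F=I-\mathcal S$ satisfies

$$\|\mathcal Sx-\mathcal Sy\|^2\le\|x-y\|^2+\kappa\|F(x)-F(y)\|^2,\quad\forall x,y\in\mathcal C.$$

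Equivalently, $F$ is *$\beta$-cocoercive* with $\beta=(1-\kappa)/2$:

$$\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2.\tag{3}$$

Then $I-2\beta F$ is nonexpansive. Hence $Fix(\mathcal S)$ is closed and convex, and it contains every weak cluster point of a sequence $\{x_n\}\subset\mathcal C$ with $F(x_n)\to0$ [21]. A $\beta$-cocoercive operator is monotone and $1/\beta$-Lipschitz.

A *deterministic method* starts from $u_0\in\mathcal C$ and evaluates $F$ at points $q_1,q_2,\dots$, each determined by the earlier answers. We write $N_\varepsilon$ for the first $n$ at which the residual of $q_n$ is at most $\varepsilon$. In Section 3 the residual is $\|F(q_n)\|$. Only evaluations are counted. Throughout, $R$ is the distance from $u_0$ to the solution set, which is assumed nonempty.

**Lemma 1.** [22] *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\eta_n$, where $\alpha_n\in[0,1]$, $\sum_n\alpha_n=\infty$ and $\limsup_n\eta_n\le0$. Then $a_n\to0$.*

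We next describe a search procedure. Let $J$ be $\mathbb N_0$ or $\mathbb Z$, and let $\ell:J\to[0,\infty)$ satisfy (K). Each index can be tested, and it either passes or fails. The outcomes need not be monotone in the index. Put

$$s_i=\sum_{r<i}2^{-\ell(r)}+2^{-\ell(i)-1}\in(0,1).$$

Start with the interval $[0,1)$, and call $i$ *live* if $s_i$ lies in the current interval. While at least two indices are live, bisect the interval as follows.

- If only one half contains live indices, keep that half.
- Otherwise test the largest live index of the left half. Keep the left half if it passes and the right half if it fails.

We call this the *$\ell$-search*.

**Lemma 2.** *In the $\ell$-search the following hold.*

(i) *The live indices are those above the last failed index and not above the last passed index.*

(ii) *If $i$ is live just before the $n$-th bisection, then $n<\ell(i)+2$.*

(iii) *If the search stops with the single live index $i$, then $i$ has passed, and $i-1$ has failed unless $i=\min J$.*

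**Proof.** Part (i) follows by induction, since $s_i$ increases with $i$. It implies (iii), since $J$ is unbounded above. In (ii), an interval of length $2^{1-n}$ contains $s_i$ and one of $s_{i\pm1}$. Hence $2^{1-n}>2^{-\ell(i)-1}$. □

**Lemma 3.** *Let $\beta>0$, and start from a pair $(\nu,b)$ with $\nu\ge\frac12$ and $b\ge\beta$. In each round put $\hat b=\nu b/(\nu+1)$, and make a test that is passed whenever $\hat b\le\beta$. Replace $(\nu,b)$ by*

$$\Big(\nu+\frac{\nu}{\nu+1},\,b\Big)\ \text{ after a pass},\qquad(\nu+1,\,\hat b)\ \text{ after a failure}.\tag{4}$$

*Then $b\ge\beta$ throughout. The product $\nu b$ increases by $\hat b$ after a pass and is unchanged after a failure. When the value $\nu$ is reached, at most $\nu+\log_2\nu+\frac12$ rounds have been made.*

**Proof.** The first two claims are immediate. Since $\log_2(1+u)\ge u$ on $[0,1]$, a pass increases $\nu+\log_2\nu$ by at least $\frac\nu{\nu+1}+\frac1{\nu+1}=1$. A failure also increases it by at least $1$. Its initial value is at least $-\frac12$. □

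## 3. Main Results

Let $\mathcal S$ be a $\kappa$-strict pseudocontraction, $F=I-\mathcal S$ and $\beta=(1-\kappa)/2$. Define

$$\Psi_\tau(x)=\langle F(x),u_0-x\rangle-\tau\|F(x)\|^2,\qquad T_{\nu,b}(x)=\frac{u_0+(\nu+1)(x-2bF(x))}{\nu+2},$$

$$\sigma(x,y)=\frac{\langle F(x)-F(y),x-y\rangle}{\|F(x)-F(y)\|^2},$$

with $\sigma(x,y)=+\infty$ when $F(x)=F(y)$. By (3), $\sigma\ge\beta$. For $0<b\le\frac12$, the point $T_{\nu,b}(x)$ is a convex combination of $u_0$, $x$ and $\mathcal Sx$, so it lies in $\mathcal C$.

---

**Algorithm 1** (Anchored Scheme with Midpoint Correction)

**STEP 0:** Choose $u_0\in\mathcal C$ and a nondecreasing $\ell:\mathbb N_0\to[0,\infty)$ satisfying (K). Evaluate $F(u_0)$.

**STEP 1:** Run the $\ell$-search. To test $i$, put $\gamma_i=2^{-i-1}$ and evaluate $F$ at $x=u_0-\gamma_iF(u_0)$. The test is passed if $\Psi_{\gamma_i}(x)\ge0$. For the final index $i$ and its point $x$, set $b=\min\{2\gamma_i,\frac12\}$ and $\nu=\gamma_i/b$.

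**STEP 2:** While $\nu<35$, put $\hat b=\nu b/(\nu+1)$ and evaluate $F$ at $x'=T_{\nu+1,\hat b}(x)$. The test is passed if $\Psi_{(\nu+2)\hat b}(x')\ge0$, in which case replace $x$ by $x'$. Update $(\nu,b)$ by (4).

**STEP 3:** Evaluate $F$ at $x'=T_{\nu,b}(x)$ and put $b'=\min\{b,\sigma(x,x')\}$. If $\Psi_{(\nu+1)b'}(x')\ge0$, replace $(x,\nu,b)$ by $(x',\nu+1,b')$ and repeat STEP 3. Otherwise go to STEP 4.

**STEP 4:** Evaluate $F$ at $x''=\frac12(x+x')$ and put $b''=\min\{b',\sigma(x,x''),\sigma(x'',x')\}$. If $(\nu+2)b''>\nu b$, replace $x$ by $x''$. In either case replace $(\nu,b)$ by $(\nu+2,b'')$ and return to STEP 3.

---

Call a state $(x,\nu,b)$ *admissible* if $x\in\mathcal C$, $\beta\le b\le\frac12$ and $\Psi_{\nu b}(x)\ge0$. For a fixed point $p$, adding (3) to $\Psi_{\nu b}(x)\ge0$ gives $\langle F(x),u_0-p\rangle\ge(\nu b+\beta)\|F(x)\|^2$. Every admissible state therefore satisfies

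$$\|F(x)\|\le\frac{R}{(\nu+1)\beta}.\tag{5}$$

**Lemma 4.** *Let $\nu\ge0$, $0<b\le\frac12$, $x'=T_{\nu,b}(x)$, $g=F(x)$ and $g'=F(x')$. Then*

$$\frac{\Psi_{(\nu+1)b}(x')}{\nu+1}=\frac{\Psi_{\nu b}(x)}{\nu+2}+\langle g'-g,x'-x\rangle-b\|g'-g\|^2.\tag{6}$$

*In particular, $\Psi_{\nu b}(x)\ge0$ and $b\le\beta$ imply $\Psi_{(\nu+1)b}(x')\ge0$.*

**Proof.** The definition of $x'$ gives

$$x'-x=\frac{u_0-x'}{\nu+1}-2bg=\frac{u_0-x-2b(\nu+1)g}{\nu+2}.\tag{7}$$

Use the first expression in $\langle g',x'-x\rangle$ and the second in $\langle g,x'-x\rangle$, and expand $\|g'-g\|^2$. □

The next lemma shows that a failed test in STEP 3 costs nothing. With one more evaluation, $\nu$ advances by two.

**Lemma 5.** *Suppose that $(x,\nu,b)$ is admissible, that $\nu\ge35$, and that the test in STEP 3 fails. Then the state produced by STEP 4 is admissible.*

**Proof.** Clearly $\beta\le b''\le\frac12$. If $(\nu+2)b''\le\nu b$, then $\Psi_{(\nu+2)b''}(x)\ge\Psi_{\nu b}(x)\ge0$. So assume

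$$b''>\frac{\nu b}{\nu+2}.\tag{8}$$

Write $g,g',g''$ for the values of $F$ at $x,x',x''$. Put $w=x'-x$ and $\delta=\|g'-g\|$. By (6) and $\langle g'-g,w\rangle\ge b'\delta^2$,

$$0>\Psi_{(\nu+1)b'}(x')\ge(\nu+1)(b-b')\big(\|g'\|^2-\delta^2\big).$$

Hence $b'<b$, $\langle g'-g,w\rangle=b'\delta^2$ and $\|g'\|<\delta$.

Put $a=g''-g$ and $a'=g'-g''$. The definition of $b''$ gives

$$\langle a,w\rangle\ge2b''\|a\|^2,\qquad\langle a',w\rangle\ge2b''\|a'\|^2.\tag{9}$$

Adding these and using the parallelogram law yields $b'\delta^2\ge b''(\delta^2+\|a-a'\|^2)$. By (8), $\|a-a'\|^2\le2\delta^2/\nu\le\delta^2/16$. Since $\|a+a'\|=\delta$, we get $\|a\|\ge\frac38\delta$ and $\|a'\|\le\frac58\delta$. Therefore

$$\|a\|\ge\tfrac38\delta,\qquad\|g\|\le2\delta,\qquad\|g''\|\le\tfrac{13}8\delta.\tag{10}$$

By (7) and $\Psi_{\nu b}(x)\ge0$,

$$u_0-x''=(\nu+\tfrac32)w+2b(\nu+1)g,\qquad\langle g,w\rangle\ge-b\|g\|^2.$$

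Combining these with (9) and $2\langle g,g''\rangle=\|g\|^2+\|g''\|^2-\|a\|^2$, we obtain

$$\langle g'',u_0-x''\rangle\ge\big[(2\nu+3)b''-(\nu+1)b\big]\|a\|^2-\tfrac b2\|g\|^2+(\nu+1)b\|g''\|^2.$$

By (8), $(2\nu+3)b''\ge(2\nu-1)b$. Thus (10) gives

$$\Psi_{(\nu+2)b}(x'')\ge b\Big[(\nu-2)\|a\|^2-\tfrac12\|g\|^2-\|g''\|^2\Big]\ge\frac{b\delta^2}{64}\big[9(\nu-2)-297\big]\ge0.$$

Since $b''\le b$, also $\Psi_{(\nu+2)b''}(x'')\ge0$. □

**Theorem 1.** *Let $\mathcal S:\mathcal C\to\mathcal C$ be a $\kappa$-strict pseudocontraction with a fixed point, and let $A,j$ be given by (2). For every $\varepsilon>0$, Algorithm 1 satisfies*

$$N_\varepsilon\le A+\ell(j)+10.$$

*Moreover, its current points $x$ converge strongly to the projection of $u_0$ onto $Fix(\mathcal S)$.***Proof.** We have $\gamma_i\le\beta$ for $i\ge j$. These indices pass, by Lemma 4 with $x=u_0$ and $\nu=0$. Hence the least live index never exceeds $j$. By Lemma 2(ii) and the monotonicity of $\ell$, the search stops after fewer than $\ell(j)+2$ tests. By Lemma 2(iii), the resulting state is admissible, with $\nu\in\{\frac12,1\}$.

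STEP 2 preserves admissibility by Lemmas 3 and 4, because $\nu b=(\nu+1)\hat b$. In this step $\nu<36$, so the value $\nu$ is reached in fewer than $\nu+6$ rounds. STEPS 3 and 4 preserve admissibility by Lemma 5, and they increase $\nu$ by exactly the number of evaluations made. Every state is therefore reached after fewer than $\nu+\ell(j)+9$ evaluations in total.

The first state with $\nu+1\ge A$ has $\nu\le A+1$. By (5), its residual is at most $\varepsilon$. This proves the bound.

For convergence, let $(x_n,\nu_n,b_n)$ be the successive states on entry to STEP 3. Put $g_n=F(x_n)$, and let $p$ be the projection of $u_0$ onto $Fix(\mathcal S)$. Then $x_{n+1}=x_n+\theta_n(T_{\nu_n,b_n}(x_n)-x_n)$ with $\theta_n\in\{0,\frac12,1\}$. Equivalently,

$$x_{n+1}=\alpha_nu_0+(1-\alpha_n)(x_n-t_ng_n),\qquad\alpha_n=\frac{\theta_n}{\nu_n+2},\qquad0\le t_n\le\theta_n.$$

Since $\langle g_n,x_n-p\rangle\ge0$,

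$$\|x_n-t_ng_n-p\|^2\le\|x_n-p\|^2+\alpha_n\eta_n,\qquad\eta_n=(\nu_n+2)\|g_n\|^2,$$

and $\eta_n\to0$ by (5). Convexity gives $\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n(\eta_n+R^2)$, so $\{x_n\}$ is bounded. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ gives

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\eta_n+2\langle u_0-p,x_{n+1}-p\rangle\big).$$

All weak cluster points are fixed points, so $\limsup_n\langle u_0-p,x_n-p\rangle\le0$.

When $\theta_n=0$, we have $b_{n+1}\le(1-\frac2{\nu_n+2})b_n$. Since $b_n\ge\beta$, the sum of $1/(\nu_n+2)$ over these indices is finite. The sum over all indices is infinite, because $\nu_n\le\nu_0+2n$. Hence $\sum_n\alpha_n=\infty$, and Lemma 1 gives $x_n\to p$. □

We turn to the lower bound. The following operator gives uninformative answers both near the origin and far from it. Elsewhere it reveals at most one new direction per evaluation.

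**Lemma 6.** *Let $V\subset\mathcal H$ be a closed subspace containing a unit vector $e_0$. Let $e_1,\dots,e_m\in V^\perp$ be orthonormal, where $m\ge0$. There is a $1$-cocoercive $G:\mathcal H\to\mathcal H$ with the following properties.*

(i) *$G$ has a zero of norm $\sqrt{m+9}$.*

(ii) *For $x\in V$, $G(x)=-e_0$ if $\|x\|\le1$, and $G(x)=2x/\|x\|$ if $\|x\|>16$.*

(iii) *If $1\le n\le m$ and $x\perp e_n,\dots,e_m$, then $G(x)$ is the same for all such choices of $e_{n+1},\dots,e_m$.*

(iv) *If $m\ge1$ and $x\perp e_m$, then $\|G(x)\|\ge(m+3)^{-1/2}$.*

**Proof.** Let $Z$ be the set of all $\zeta=(v,t,\lambda_0,\dots,\lambda_m)$ with

$$v\in V,\qquad\|v\|\le2t,\qquad\lambda_i\ge0,\qquad t+\sum_{i=0}^m\lambda_i\le1.$$

Put $g(\zeta)=v-\sum_{i=0}^m\lambda_ie_i$. Given $x$, we seek $\zeta\in Z$ that maximizes, over $\zeta'\in Z$, the linear function

$$\langle x-g(\zeta),g(\zeta')\rangle-10t'+3\lambda_0'+\sum_{i=1}^m\lambda_i'\Big(1-\sum_{1\le r<i}\lambda_r+\sum_{r>i}\lambda_r\Big).\tag{11}$$

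The bilinear form in the last sum is skew. So this is a variational inequality for a continuous affine monotone operator on a bounded closed convex set, and it has a solution [23, Chapter III].

Let $\zeta,\tilde\zeta$ be solutions for $x,\tilde x$. Adding the two variational inequalities gives

$$\langle g(\zeta)-g(\tilde\zeta),x-\tilde x\rangle\ge\|g(\zeta)-g(\tilde\zeta)\|^2.$$

Thus $G(x)=g(\zeta)$ is well defined and $1$-cocoercive.

Put $y=P_V(x-g(\zeta))$, where $P_V$ is the orthogonal projection onto $V$, and

$$\pi_*=2\|y\|-10,\qquad\pi_0=3-\langle y,e_0\rangle,\qquad\pi_i=1-\langle x,e_i\rangle-\sum_{1\le r\le i}\lambda_r+\sum_{r>i}\lambda_r\quad(i\ge1).$$

Let $\pi=\max\{0,\pi_*,\pi_0,\dots,\pi_m\}$. A point $\zeta\in Z$ maximizes (11) exactly when:

- $\lambda_i>0$ implies $\pi_i=\pi$;
- $t>0$ implies $\pi_*=\pi$ and $v=2ty/\|y\|$;
- $\pi>0$ implies $t+\sum_i\lambda_i=1$.

(i) For $x=3e_0+e_1+\dots+e_m$, these conditions hold with $\zeta=0$.

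(ii) If $\|x\|\le1$, take $\lambda_0=1$ and all other components zero. Then $\pi_0\ge1$, $\pi_*<0$, and $\pi_i=1$ for $i\ge1$. If $\|x\|>16$, take $t=1$, $v=2x/\|x\|$ and all $\lambda_i=0$. Then $y$ is a positive multiple of $x$ with $\|y\|>14$, so $\pi_*>3+\|y\|\ge\max\{\pi_0,1\}$.

(iii) For $n\le i<m$ we have $\pi_i-\pi_{i+1}=2\lambda_{i+1}$. If $\lambda_{i+1}>0$, then $\pi_i>\pi$, which is impossible. Hence $\lambda_{n+1}=\dots=\lambda_m=0$. The conditions on $\zeta$ involve $x$ only through $P_Vx$ and the numbers $\langle x,e_i\rangle$, and the claim follows.

(iv) Here $\pi_m=1-\sum_{i\ge1}\lambda_i$. If $t+\sum_i\lambda_i<1$, then $\pi>0$, a contradiction. So $t+\sum_i\lambda_i=1$. If $t$ and $\lambda_0$ are both positive, then $\|y\|\ge5$ and $\langle y,e_0\rangle\le3$. Hence

$$\|v-\lambda_0e_0\|^2\ge4t^2+\lambda_0^2-\tfrac{12}5t\lambda_0\ge\tfrac13(t+\lambda_0)^2.$$

The same bound holds when $t\lambda_0=0$. By the Cauchy–Schwarz inequality,

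$$1\le(m+3)\Big(\tfrac13(t+\lambda_0)^2+\sum_{i\ge1}\lambda_i^2\Big)\le(m+3)\|G(x)\|^2.\qquad\square$$

**Lemma 7.** *Fix $\varepsilon>0$, an integer $m\ge0$ and a deterministic method on $\mathcal H\ne\{0\}$. If $m\ge1$, assume $\dim\mathcal H=\infty$. There are numbers $d(k)\in\mathbb N_0\cup\{\infty\}$, $k\in\mathbb Z$, with*

$$\sum_{k\in\mathbb Z}2^{-\max\{d(k),\,d(k-4)\}}\le8\tag{12}$$

*and the following property. For every $k$ and every integer $0\le d\le d(k)$, some $2^{-k}$-cocoercive $F_k:\mathcal H\to\mathcal H$ has*

$$R\le(m+7)2^{-k}\varepsilon,\qquad N_\varepsilon\ge d+m+1.$$

*For $m=0$, the operator $F_k$ depends neither on $d$ nor on the method.*

**Proof.** Translations and the rescalings $F\mapsto\omega F(\cdot/\omega)$ preserve cocoercivity constants. We may therefore assume $u_0=0$ and $\varepsilon=(m+4)^{-1/2}$.

Fix a unit vector $e_0$. Let $O_k$ be the oracle that answers $-e_0$ ("near") when $\|x\|\le2^{4-k}$, and $2x/\|x\|$ ("far") otherwise. The oracles $O_k$ and $O_{k+4}$ differ only on the shell

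$$\Sigma_k=\{x:2^{-k}<\|x\|\le2^{4-k}\}.$$

Let $d(k)$ be the number of queries made before the first query in $\Sigma_k$, when the method is run against either of these two oracles.

Suppose that $D_k=1+\max\{d(k),d(k-4)\}$ is finite. Let $W_k$ be the binary word recording the first $D_k$ answers, near or far, of the run against $O_k$. This word determines the corresponding queries. It contains a near answer to a query in $\Sigma_k$, which no $O_{k'}$ with $k'\ge k+4$ would give. It also contains a far answer to a query in $\Sigma_{k-4}$, which no $O_{k'}$ with $k'\le k-4$ would give. Hence the words $W_k$ in each residue class of $k$ modulo $4$ are prefix-free. Kraft's inequality gives $\sum2^{-D_k}\le1$ over each class, and (12) follows.

Now fix $k$ and $d$, and let $q_1,\dots,q_d$ be the first queries against $O_k$. Take $V=\mathcal H$ if $m=0$, and $V=\operatorname{span}\{e_0,q_1,\dots,q_d\}$ otherwise. Put $F_k(x)=G(2^kx)$. By Lemma 6(ii), for any choice of $e_1,\dots,e_m$ this operator gives the same first $d$ answers as $O_k$. Their norms exceed $\varepsilon$.

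For $n=1,\dots,m$, once the query $q_{d+n}$ is known, choose a unit vector $e_n$ orthogonal to $V$, to $e_1,\dots,e_{n-1}$ and to all queries made so far. By Lemma 6(iii), later choices do not change the answer to $q_{d+n}$. All these queries are orthogonal to $e_m$, so their residuals exceed $\varepsilon$ by Lemma 6(iv). Finally,

$$R\le2^{-k}\sqrt{m+9}=2^{-k}\varepsilon\sqrt{(m+9)(m+4)}\le(m+7)2^{-k}\varepsilon.\qquad\square$$

**Theorem 2.** *Let $\mathcal C=\mathcal H$ be infinite-dimensional. Fix $\varepsilon>0$, an integer $A\ge8$ and a nondecreasing $\ell:\mathbb N_0\to(-\infty,\infty]$. Suppose that one deterministic method, which may depend on $\varepsilon$ and $A$, satisfies*

$$N_\varepsilon\le A+\ell(j)$$

*for every $j\in\mathbb N_0$ and every $(1-2^{-j})$-strict pseudocontraction with $2^{j+1}R\le A\varepsilon$. Then $\ell+10$ satisfies* (K).

**Proof.** Apply Lemma 7 with $m=A-7$. The mapping $I-F_{j+1}$ is a $(1-2^{-j})$-strict pseudocontraction with $2^{j+1}R\le A\varepsilon$. Hence $0\le d(j+1)\le\ell(j)+6$. For $j\ge4$, monotonicity of $\ell$ gives $\max\{d(j+1),d(j-3)\}\le\ell(j)+6$. By (12),

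$$\sum_{j\ge0}2^{-\ell(j)}\le4\cdot2^6+8\cdot2^6<2^{10}.\qquad\square$$

**Corollary 1.** *Let $\mathcal C=\mathcal H$ be infinite-dimensional, and fix $\varepsilon>0$ and integers $K\ge0$, $A\ge8$. Consider all mappings that are $\kappa$-strict pseudocontractions for some $\kappa\le1-2^{-K}$ with $2R\le(1-\kappa)A\varepsilon$. The least worst-case value $N^*$ of $N_\varepsilon$ over deterministic methods satisfies*

$$A+\log_2(K+1)-10\le N^*\le A+\log_2(K+1)+11.$$

**Proof.** For the upper bound, use Theorem 1 with $\ell(j)=\log_2(K+1)+1+\max\{j-K,0\}$. For the lower bound, use Theorem 2 with $\ell(j)=N^*-A$ for $j\le K$ and $\ell(j)=\infty$ otherwise. □

## 4. Applications to Solve Equilibrium Problems

We consider (EP) under the following conditions.

(c1) A solution exists, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

(c2) For some $L>0$, the Lipschitz-type condition [24] holds on $\mathcal C$:

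$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

(c3) Each $f(x,\cdot)$ is convex and lower semicontinuous.

One evaluation at $x$ now gives access to the function $f(x,\cdot)$. We assume $R>0$ and measure accuracy by the normalized gap

$$\operatorname{res}(x)=\frac1R\sup\{-f(x,v):v\in\mathcal C,\ \|v-x\|\le R\}.$$

It vanishes exactly at solutions, and the algorithm does not use it. For $\mathcal C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$, an evaluation is a value of $F$, and $\operatorname{res}(x)=\|F(x)\|$.

Put $B=LR/\varepsilon$ and $k=\lceil\log_2L\rceil$. For $\ell:\mathbb Z\to[0,\infty)$ satisfying (K), define

$$\tilde\ell(i)=2+\inf_{r\in\mathbb Z}\{\ell(r)+|i-r|\}.$$

This function also satisfies (K), because $\sum_i2^{-|i|}=3$. Let $\chi_i=2^{-i-1}$. We say that a step (1) *passes* if

$$4\chi\,[f(t,z)-f(t,y)-f(y,z)]\le Q,\qquad Q=\|t-y\|^2+\|y-z\|^2.\tag{13}$$

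---

**Algorithm 2** (Extragradient Scheme with Initial Search)

**STEP 1:** Run the $\tilde\ell$-search, testing $i$ by the step (1) with $t=u_0$ and $\chi=\chi_i$. Keep the final index $i$, and let $t$ be its point $z$.

**STEP 2:** Compute (1) with $\chi=\chi_i$. If the step passes, replace $t$ by $z$. Otherwise replace $i$ by $i+1$. Repeat STEP 2.

---

**Theorem 3.** *Let $\ell:\mathbb Z\to[0,\infty)$.*

(i) *If $\ell$ satisfies* (K), *then under* (c1)–(c3) *Algorithm 2 has $N_\varepsilon\le300B^2+\ell(k)+5$ for every $\varepsilon>0$.*

(ii) *Let $\mathcal C=\mathcal H\ne\{0\}$, fix $\varepsilon>0$, and let $\Gamma:[0,\infty)\to\mathbb R$ be nondecreasing. Suppose that one method, possibly randomized, has $N_\varepsilon\le\Gamma(2^kR/\varepsilon)+\ell(k)$ with probability at least $2/3$, for every $k\in\mathbb Z$ and every $f(x,y)=\langle F(x),y-x\rangle$ in which $F$ is monotone, is $2^k$-Lipschitz and has a zero. Then $\sum_k2^{-\ell(k)}<\infty$.*

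**Proof.** (i) By (c2), every step with index $i\ge k$ passes. Also $\chi_k>1/(4L)$. The optimality conditions in (1) give, for $v\in\mathcal C$,

$$\chi[f(t,z)-f(t,y)]\ge\langle t-y,z-y\rangle,\qquad\chi[f(y,v)-f(y,z)]\ge\langle t-z,v-z\rangle.$$

For a passed step, these inequalities and (13) yield the usual estimate

$$2\chi f(y,v)\ge\|z-v\|^2-\|t-v\|^2+\tfrac12Q.\tag{14}$$

If $v$ is a solution, then $f(y,v)\le0$. Hence $\sum Q\le2R^2$ along any sequence of consecutive passed steps starting from $u_0$.

If instead $\|v-y\|\le R$, then (14), $\|t-z\|\le\sqrt{2Q}$ and $Q\le2R^2$ give

$$2\chi f(y,v)\ge-\tfrac12Q-2R\sqrt{2Q}\ge-\tfrac52R\sqrt{2Q}.$$

Along any such sequence of steps, therefore,

$$\sum\chi^2\operatorname{res}(y)^2\le\tfrac{25}4R^2.\tag{15}$$

Consider the run until a residual at most $\varepsilon$ first occurs, and put $\Lambda=\max\{0,\log_2(10B)\}$. By (15), an index $i$ that passes during the search with $\operatorname{res}(y)>\varepsilon$ satisfies $2^{k-i}=\chi_i/\chi_k<10B$. By Lemma 2(i), some index in $[k-\Lambda,k]$ is thus always live. By Lemma 2(ii), the search makes fewer than $\ell(k)+\Lambda+4$ tests, each costing one new evaluation.

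If STEP 2 is reached, it starts with $i\in[k-\Lambda,k]$, and $i$ never exceeds $k$. So there are at most $\Lambda$ failures, each costing one extra evaluation. By (15), at most $100B^2$ further passed steps are needed, each costing two evaluations. Counting the evaluation at $u_0$,

$$N_\varepsilon\le\ell(k)+2\Lambda+200B^2+5.$$

It remains to note that $2\Lambda\le(10B)^2$.

(ii) Use the operators $F_k$ of Lemma 7 with $m=0$. For each value of the random seed, (12) holds, and $N_\varepsilon\ge d(k)$ on $F_k$. Both $F_k$ and $F_{k-4}$ are monotone and $2^k$-Lipschitz, with $2^kR/\varepsilon\le112$. So with probability at least $1/3$,

$$\max\{d(k),d(k-4)\}\le\Gamma(112)+\ell(k).$$

Taking expectations in (12) gives $\sum_k2^{-\ell(k)}\le24\cdot2^{\Gamma(112)}$. □

**Remark 1.** *The bifunctions in part* (ii) *satisfy* (c1)–(c3) *with $L=2^k$. A finite Kraft sum becomes at most one after a constant is added to $\ell$. The two parts therefore characterize the attainable functions $\ell$.*

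## 5. Applications to Solve Variational-Inequality Problems

Let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and assume that the following problem has a solution:

$$\text{Find }u^*\in\mathcal C\text{ such that }\langle F(u^*),y-u^*\rangle\ge0,\quad\forall y\in\mathcal C.\tag{VIP}$$

The residual is $\operatorname{dist}(0,F(x)+N_{\mathcal C}(x))$, where $N_{\mathcal C}$ is the normal cone. It is infinite outside $\mathcal C$. We keep the notation $B,k,\tilde\ell$.

We use the fast extragradient step of Lee and Kim [25], which builds on [26], in the constrained form of [27]. A state consists of $x\in\mathcal C$, $\xi\in F(x)+N_{\mathcal C}(x)$ and $\tau\ge0$ with

$$\langle\xi,u_0-x\rangle\ge\tau\|\xi\|^2.\tag{16}$$

By monotonicity, (16) implies $\tau\|\xi\|\le R$. Given $\gamma>0$, put $\lambda=\gamma/(2\tau+\gamma)$ and

$$\begin{cases}w=x+\lambda(u_0-x),\qquad y=w-(1-\lambda)\gamma\xi,\\ x'=P_{\mathcal C}(w-\gamma F(y)),\\ \eta=(w-x')/\gamma,\qquad\xi'=\eta+F(x')-F(y).\end{cases}\tag{17}$$

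Then $\xi'\in F(x')+N_{\mathcal C}(x')$. The step *passes* if $\gamma\|F(x')-F(y)\|\le\|x'-y\|$, which always holds when $\gamma\le1/L$.

**Lemma 8.** *If the step* (17) *passes, then $(x',\xi',\tau+\gamma/2)$ satisfies* (16).

**Proof.** The test states that $\|\xi'-\eta\|\le\|\eta-(1-\lambda)\xi\|$, that is,

$$2\langle\xi'-(1-\lambda)\xi,\eta\rangle\ge\|\xi'\|^2-(1-\lambda)^2\|\xi\|^2.$$

We have $x'-x=\lambda(u_0-x)-\gamma\eta$ and $(1-\lambda)(x'-x)=\lambda(u_0-x')-\gamma\eta$. Substituting these into $(1-\lambda)\langle\xi'-\xi,x'-x\rangle\ge0$ and using (16) gives

$$\lambda\langle\xi',u_0-x'\rangle\ge\gamma\langle\xi'-(1-\lambda)\xi,\eta\rangle+(1-\lambda)\lambda\tau\|\xi\|^2\ge\tfrac\gamma2\|\xi'\|^2,$$

because $\lambda\tau=\gamma(1-\lambda)/2$. Finally, $\gamma/(2\lambda)=\tau+\gamma/2$. □

With $L$ known and $\gamma=1/L$, this gives the known bound of $4B+O(1)$ evaluations. The same leading term is attainable without $L$.

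**Theorem 4.** *Let $\ell:\mathbb Z\to[0,\infty)$ satisfy* (K). *There is a deterministic method, given none of $L,R,\varepsilon$, such that on every solvable* (VIP) *with $F:\mathcal H\to\mathcal H$ monotone and $L$-Lipschitz,*

$$N_\varepsilon\le4B+3\log_2(4B+2)+\ell(k)+6,\quad\forall\varepsilon>0.$$

*Conversely, if $\mathcal H\ne\{0\}$, a bound $\Gamma(B)+\ell(k)$ on this class, with $\Gamma$ nondecreasing and $\ell\ge0$ arbitrary, forces $\sum_k2^{-\ell(k)}<\infty$.*

**Proof.** Run the $\tilde\ell$-search, testing $i$ by (17) from the state $(u_0,F(u_0),0)$ with $\gamma=2^{-i}$. Here $y=u_0$, so each test costs one new evaluation. All indices $i\ge k$ pass. An index that passes with residual above $\varepsilon$ has $2^{-i-1}<R/\varepsilon$, and hence $2^{k-i}<4B$. As in Theorem 3, fewer than $\ell(k)+\log_2(4B+2)+4$ tests are made before the search stops or the accuracy is reached.

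Suppose that it stops at $i$. Then $i-1$ has failed, so $b=2^{-i}$ exceeds $\beta=1/(2L)$. The state obtained from index $i$ has $\tau=\nu b$ with $\nu=\frac12$.

Continue by the rule of Lemma 3, using (17) with $\gamma=2\hat b$ and discarding failed steps. By Lemma 8, (16) persists with $\tau=\nu b$, so the residual is at most $2LR/\nu$. The first state with $\nu\ge2B$ has $\nu\le2B+1$. It is reached within $2B+\frac12+\log_2(4B+2)$ rounds of two evaluations each. Adding the search and the evaluation at $u_0$ gives the bound.

The converse is Theorem 3(ii). □

## 6. Illustrations

The following examples are analytic.

**Example 1.** The function $\ell(j)=\log_2((j+1)(j+2))$ satisfies (K). With this choice, Algorithm 1 needs at most $A+20$ evaluations whenever $1-\kappa\ge2^{-30}$, at every accuracy. More generally, for $\theta\ge0$, Theorems 1 and 2 show that a deterministic method in infinite dimensions can attain the overhead

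$$\log_2(j+2)+\theta\log_2\log_2(j+2)+O(1)$$

if and only if $\theta>1$.

**Example 2.** Take $\mathcal C=\mathbb R$, $f(x,y)=L(x-1)(y-x)$, $u_0=0$ and $\varepsilon=L/2$, so that $B=2$. The step (1) gives

$$y-1=(1-\chi L)(t-1),\qquad z-1=(1-\chi L+\chi^2L^2)(t-1).$$

Suppose that the step sizes never exceed an initial value $\bar\chi<1/L$, as with the rule of [4]. Then at least $1/(2\bar\chi L)$ iterations are needed. For fixed $\bar\chi$ and $L\to0$, this is exponential in $|k|$. Algorithm 2 with $\ell(k)=\log_2(2(|k|+1)(|k|+2))$ needs $O(\log(2+|k|))$ evaluations.

## 7. Conclusions

For strict pseudocontractions in infinite-dimensional Hilbert spaces, we determined the deterministic price of not knowing the constant up to an absolute number of evaluations. It is the length of a prefix code for the constant's order of magnitude, and it does not depend on the accuracy. The same inequality characterizes the additive price for pseudomonotone Lipschitz-type equilibrium problems and monotone Lipschitz variational inequalities.

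Three questions remain open. Our lower bounds use the fact that $R$ is also unknown, and they do not cover methods that are given $R$. Theorem 2 is proved only for deterministic methods. Finally, we do not know whether the classes of Sections 4 and 5 can be solved with no multiplicative loss relative to their exact minimax complexities.
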